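# Near-Minimal Abstract Model Repair: A Dichotomy for Data Types of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Repair asks for the fewest changes that make a Kripke structure satisfy a temporal formula. Abstraction has been proposed as a way to solve it on large state spaces, but the resulting algorithm was shown complete only for a fragment of CTL and has no guarantee of minimality. We determine when an abstraction of bounded size can provide both. Our models are programs with finite control over a data type whose operations form graphs of bounded degree. Our abstractions record bounded neighbourhoods of states. If the data type is *amenable*, then every satisfiable $\mu$-calculus formula has an abstract repair, of size independent of the state space $S$, that exceeds the minimum number of changes by at most $\varepsilon|S|+O(1)$. For invariants built from next-time operators and required at every state, it makes at most $1+\varepsilon$ times the minimum, plus a constant. If the data type is not amenable, both statements fail, already for CTL. Every combination of counters, stacks, queues and tapes is amenable. Four registers with modular addition are not.

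## 1. Introduction

When a model $M$ violates a temporal formula $\phi$, *model repair* [10, 24] asks for a model $M'$ that satisfies $\phi$ and differs from $M$ as little as possible. Without the second requirement, any model of $\phi$ would do.

*State explosion* makes it impractical to search for $M'$ state by state. Chatzieleftheriou, Bonakdarpour, Katsaros and Smolka [12] therefore proposed *Abstract Model Repair*: edit a small Kripke Modal Transition System (KMTS), and transfer the edits to $M$. Their completeness result covers CTL formulas without conjunction or nested path quantifiers, and they pursue minimality by a heuristic. They ask for better abstract models that would extend completeness.

This paper asks when the goal of that proposal can be reached. For which programs does an abstraction of bounded size support a repair for every formula, with nearly the minimum number of changes? We answer this for programs with finite control over a data type of bounded degree, using the distance of [12] and abstractions that record bounded neighbourhoods of states. The answer is a geometric property of the data type, *amenability*. Write $\mathrm{opt}$ for the minimum number of changes. Our contributions are as follows.

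- Over an amenable data type, every satisfiable $\mu$-calculus formula has, for each $\varepsilon>0$, an abstract repair with at most $\mathrm{opt}+\varepsilon|S|+O(1)$ changes. This covers all of CTL and CTL\*. The size of the abstraction does not depend on $|S|$, and only the basic operations of [12] are used.
- For a satisfiable formula $AG\,\psi$, where $\psi$ uses only next-time operators and all states are initial, the bound improves to $(1+\varepsilon)\,\mathrm{opt}+O(1)$. Both case studies of [12] use formulas of this form. We also obtain the additive bound for a single initial state when all states must stay reachable.
- Amenability is necessary for the first two bounds. Over every other data type of bounded degree, these abstractions cannot even estimate $\mathrm{opt}$ for one fixed CTL formula.
- Counters, stacks, queues and tapes are amenable in any combination. One finite repair rule thus serves all capacities of such a program, although correctness for all capacities is undecidable. Four registers with modular addition are not amenable.
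- Already for one counter, a KMTS alone does not determine $\mathrm{opt}/|S|$, and our abstractions cannot achieve a relative error for full CTL.

*Organization.* Sections 2 and 3 introduce models, data types and abstractions. Section 4 defines the repair problem. Section 5 presents the framework and states the dichotomy. Section 6 gives the algorithm and its properties, and Section 7 proves the lower bounds. Section 8 treats concrete data types. Section 9 discusses related work and Section 10 concludes.

## 2. Kripke Structures and Temporal Properties

Each formula comes with a finite set $AP$ of atomic propositions, over which models are labelled.

**Definition 2.1.** A *Kripke structure* (KS) $M=(S,S_0,R,L)$ consists of a finite set $S$ of states, initial states $S_0\subseteq S$, a total transition relation $R\subseteq S\times S$, and a labelling $L:S\to2^{AP}$. We write $M\models\phi$ if $\phi$ holds at every initial state.

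The *graph* of $M$ joins two distinct states if there is a transition between them in either direction. Distances, balls and degrees refer to this undirected graph. If the degree is at most $\Delta$, a ball of radius $j$ has at most $b_j=1+\Delta+\dots+\Delta^j$ states.

Formulas are closed $\mu$-calculus formulas in positive normal form, with modalities $EX$ and $AX$. Let $\mathrm{cl}(\phi)$ be the Fischer–Ladner closure of $\phi$, a finite set that contains $\phi$. We use two standard facts [8, 23].

- **(F1)** Satisfiability is decidable, and every satisfiable formula has a finite model.
- **(F2)** Truth is decided by a determined game on positions $(s,\chi)$ with $\chi\in\mathrm{cl}(\phi)$. The verifier wins from $(s,\chi)$ exactly when $\chi$ holds at $s$. The state changes only at $EX\chi'$ and $AX\chi'$, where the verifier or the refuter, respectively, picks a successor. The winner of an infinite play does not depend on any finite prefix.

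**Definition 2.2.** Fix $\phi$. The *type* of a state is the set of formulas of $\mathrm{cl}(\phi)$ that hold there. A formula is a *local invariant* if it has the form $AG\,\psi$, with $\psi$ built from literals by $\wedge,\vee,EX,AX$.

Having type $t$ is expressed by a formula, which we denote by $\hat t$.

*Example.* Consider a producer and a consumer that share a FIFO buffer of capacity $N$. With two kinds of messages, there are exponentially many states in $N$. The formula $AG\,EX\,\mathit{idle}$ is a local invariant, whereas $AG(\mathit{sent}\to AF\,\mathit{received})$ is not.

**Lemma 2.3 (Exchange).** *Let $Y$ be a set of states of a KS $M$ that is closed under successors. Let $M'$ arise from $M$ by adding and deleting transitions whose sources lie outside $Y$. Suppose that for every $s\notin Y$, with types computed in $M$:*

1. *each added successor of $s$ lies in $Y$ and has the type of an old successor of $s$;*
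2. *each deleted successor of $s$ has the type of an added successor of $s$.*

*Then every state has the same type in $M'$ as in $M$.*

*Proof.* From states of $Y$, the games on $M$ and $M'$ coincide. Let $s\notin Y$, and let a player have a winning strategy from $(s,\chi)$ in $M$. In $M'$ she follows it until one of two events occurs.

If the strategy prescribes a deleted transition to $y$, she moves to an added successor $y'\in Y$ of the same type. If her opponent takes an added transition to $y'\in Y$, let $y$ be an old successor of the same type.

In both cases the play reaches a position $(y',\chi')$ such that she wins from $(y,\chi')$ in $M$. The types agree, so she wins from $(y',\chi')$, and the prefix already played is irrelevant. If neither event occurs, the play follows her strategy in $M$ and she wins it. The argument applies to both players. ∎

## 3. Data Types and Abstraction

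### 3.1. Data types

**Definition 3.1.** A *data type* $\mathcal D$ is a family of finite graphs of uniformly bounded degree. The class $\mathcal M(\mathcal D,q)$ consists of the KSs with $S\subseteq\{1,\dots,q\}\times V(G)$ for some $G\in\mathcal D$, in which every transition keeps the second component or moves it along an edge of $G$.

Vertices are data values, edges are operations, and $q$ bounds the number of control locations. Guards, labels and initial states are arbitrary. The set $S$ may be, for example, the reachable part of a program. The KSs in $\mathcal M(\mathcal D,q)$ have a common degree bound, denoted by $\Delta$. The degree condition excludes one-step resets and copies of unbounded variables.

**Definition 3.2.** A *$(\delta,K)$-partition* of a graph $F$ divides its vertices into *blocks* of size at most $K$, so that at most $\delta|V(F)|$ edges *cross* between blocks. A family of graphs is *amenable* if for every $\delta>0$ there is $K$ such that every subgraph of every member has a $(\delta,K)$-partition.

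This condition is also called local hyperfiniteness. In bounded degree it is equivalent to uniform local amenability and to Yu's Property A [14]. We use only the definition.

**Proposition 3.3.** *If $\mathcal D$ is amenable, so is the family of graphs of $\mathcal M(\mathcal D,q)$.*

*Proof.* Let $F$ be a subgraph of such a graph. Its states carry at most $|V(F)|$ data values. Take a $(\delta/q^2,K)$-partition of the subgraph of $G$ induced by these values. Its preimage is a $(\delta,qK)$-partition of $F$. ∎

### 3.2. Abstraction and refinement

An *abstraction function* is a map $\alpha:S\to\{1,\dots,k\}$, whose values we call *colours*. As in [12], it defines a KMTS $\alpha(M)$ on the colours that occur. A colour carries the literals common to its states, and is initial if one of its states is. There is a *may-transition* from $i$ to $j$ if some state of colour $i$ has a successor of colour $j$, and a *must-transition* if all of them do.

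We refine the colours by recording neighbourhoods.

**Definition 3.4.** The *$r$-view* of $s$ is the isomorphism class of the substructure induced on the ball of radius $r$ around $s$, with its centre, transitions, labels, initial states and colours. The *abstract model* $A_r(M,\alpha)$ assigns to each $r$-view the fraction of states that have it.

For $r\ge1$ this determines $\alpha(M)$. The number of views is bounded in terms of $\Delta,k,r$ and $AP$.

We call $\alpha$ *$\rho$-separating* if distinct states at distance at most $\rho$ have different colours. Greedy colouring gives such a function with $b_\rho$ colours.

## 4. The Model Repair Problem

**Definition 4.1** ([12]). The *distance* between two KSs is
$$d(M,M')=|S\,\triangle\,S'|+|R\,\triangle\,R'|+|\{s\in S\cap S':L(s)\ne L'(s)\}|.$$

A *repair* of $M$ for $\phi$ is a KS $M'\models\phi$ with the same initial states as $M$. It need not lie in $\mathcal M(\mathcal D,q)$ or have bounded degree. Let $\mathrm{opt}(M,\phi)$ be the least distance from $M$ to a repair. From now on, $\phi$ is satisfiable.

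With one initial state and bounded degree, $\mathrm{opt}$ is bounded by a constant, because that state can be detached from $M$ and attached to a fixed model of $\phi$. There are two natural ways to exclude this. One is to require $\phi$ at many states, for example at all states of the original model. The other is to forbid the loss of states.

**Definition 4.2.** Let $S_0=\{s_0\}$. A repair is *conservative* if it contains all states of $S$ and each of them is reachable from $s_0$. The least distance to such a repair is $\mathrm{opt}^{\mathrm{con}}(M,\phi)$.

A conservative repair always exists. Make $s_0$ a copy of a state $u$ in a new model of $\phi$. Make all other old states copies of one successor of $u$, and add transitions from $s_0$ to them.

Finally, we say when an abstract model determines the cost of repair.

**Definition 4.3.** An abstract model $A$ of radius $r$ is *$(\varepsilon,c')$-conclusive* for $\phi$ in $\mathcal M(\mathcal D,q)$ if there is a number $\theta$ such that
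$$\big|\mathrm{opt}(M,\phi)-\theta|S|\big|\le\varepsilon|S|+c'$$
whenever $M\in\mathcal M(\mathcal D,q)$ and $A_r(M,\alpha)=A$ for some $\alpha$.

## 5. The Repair Framework

A repair may add transitions between distant states, and a single change may affect the truth of $\phi$ everywhere. We first put repairs into a form in which each state makes one of boundedly many choices.

### 5.1. Patches

For each type $t$ that occurs in some KS, fix a KS with a state $u_t$ of type $t$. The *library* $U$ is the disjoint union of these structures, with no initial states. By (F1), it can be computed from $\phi$. Let $c=c(\phi)$ be its number of states plus its number of transitions. Fix a library state $u_*$ that satisfies $\phi$.

**Definition 5.1.** A *patch* $x$ chooses for each $s\in S$ a label, a set of successors to keep, and a set of library states to add as successors. Every state must be left with a successor. The *cost* $|x|$ counts the changed labels, deleted transitions and added transitions. The *support* of $x$ is the set of states at which it changes something.

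Let $M[x]$ be the resulting KS, which includes $U$ if any transition is added. Then
$$|x|\le d(M,M[x])\le|x|+c.$$
The patch is *valid* if $M[x]\models\phi$. Let $\mathrm{opt}^*(M)$ be the least cost of a valid patch.

These notions also apply to the substructure $M|B$ induced on a set $B\subseteq S$, even if it is not total. Valid patches always exist. Indeed, a state can *imitate* $u_*$ by taking its label and exactly its successors, and is then bisimilar to $u_*$.

**Lemma 5.2 (Normal form).** $\mathrm{opt}^*(M)\le\mathrm{opt}(M,\phi)\le\mathrm{opt}^*(M)+c$.

*Proof.* The second inequality is clear. For the first, take a minimal repair $M'$ and add a disjoint copy of $U$. Replace each $(s,y)\in R'\setminus R$ with $s\in S$ by $(s,u_t)$, where $t$ is the type of $y$. By Lemma 2.3 with $Y=U$, no type changes. The states of $S'\setminus S$ are now unreachable from the old states, so we discard them.

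Restore each $s\in S\setminus S'$ with its old label and the single successor $u_*$. This transition costs as much as the deletion of $s$ did. The state is not initial and has no incoming transitions. We obtain a valid patch of cost at most $d(M,M')$. ∎

**Lemma 5.3 (Decomposition).** *Partition $S$ into blocks, with $\kappa$ transitions between different blocks. Delete these transitions, and apply a cheapest valid patch of $M|B$ to every block $B$. The result is a valid patch of $M$ of cost at most $\mathrm{opt}^*(M)+2\kappa$.*

*Proof.* Each patched block together with $U$ is closed under successors, so the patch is valid. Its cost is $\kappa+\sum_B\mathrm{opt}^*(M|B)$.

Now take a cheapest valid patch of $M$. Redirect every kept transition between blocks to the library state $u_t$, where $t$ is the type of its target in the patched model. Lemma 2.3 shows that this gives a valid patch of each $M|B$. The total cost of these patches is at most $\mathrm{opt}^*(M)+\kappa$. ∎

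### 5.2. Abstract repairs

**Definition 5.4.** A *rule* of radius $r\ge1$ assigns to every $r$-view a label, a set of colours and a set of library states. Applied to $(M,\alpha)$, it gives each state the label assigned to its view, keeps the successors with the assigned colours, and adds the assigned library states. It must leave at least one successor.

For fixed $\Delta$ and $k$, a rule is a finite table. The cost of its patch, divided by $|S|$, is determined by $A_r(M,\alpha)$.

**Theorem 5.5 (Dichotomy).** *For a data type $\mathcal D$, the following are equivalent.*

1. *$\mathcal D$ is amenable.*
2. *For every $q$, every satisfiable $\mu$-calculus formula $\phi$ and every $\varepsilon>0$, there is $\rho$, and for each $k$ a rule, with the following property. For every $M\in\mathcal M(\mathcal D,q)$ and every $\rho$-separating $\alpha$ with $k$ colours, the rule yields a repair $M'$ with*
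$$d(M,M')\le\mathrm{opt}(M,\phi)+\varepsilon|S|+c(\phi).$$
3. *Statement 2 holds for satisfiable local invariants and models with $S_0=S$, with the bound replaced by*
$$d(M,M')\le(1+\varepsilon)\,\mathrm{opt}(M,\phi)+c(\phi).$$
4. *For every $q$, every satisfiable CTL formula $\phi$ and every $\varepsilon>0$, there are $r$ and $c'$ such that every $M\in\mathcal M(\mathcal D,q)$ has some $\alpha$ for which $A_r(M,\alpha)$ is $(\varepsilon,c')$-conclusive.*

*If $\mathcal D$ is not amenable, statement 4 fails for a CTL formula that does not depend on $\mathcal D$.*

Statement 2 says that every sufficiently separating abstraction function works. Statement 4 asks much less: $\alpha$ may have any number of colours and may be chosen with knowledge of a minimal repair. Section 6 proves $1\Rightarrow2\Rightarrow4$ and $1\Rightarrow3$. Section 7 proves that 3 and 4 fail when 1 does.

## 6. The Repair Algorithm

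The algorithm has parameters $\delta$ and $K$. Its input is a KS of degree at most $\Delta$ with a $2K$-separating function $\alpha$.

**Algorithm 1 (BlockRepair).**

1. Compute blocks by *Partition*.
2. Delete the transitions between different blocks.
3. Apply to each block $B$ a cheapest valid patch of $M|B$. Break ties lexicographically, ordering states by colour.

### 6.1. Primitive functions

The first primitive is a deterministic version of the partition oracle of Hassidim, Kelner, Nguyen and Onak [16]. Fix $I$ with $\Delta(1-\frac1{2K})^I\le\delta/2$.

**Algorithm 2 (Partition).**

1. Let $Y$ be the set of all vertices.
2. Make $I$ passes. A pass has one round for each set $A\subseteq\{1,\dots,k\}$, in a fixed order. In that round, simultaneously remove from $Y$, as blocks, all connected $X\subseteq Y$ such that $|X|\le K$, $\alpha(X)=A$, and at most $\delta|X|/2$ edges join $X$ to $Y\setminus X$.
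3. Make every remaining vertex a block.

**Lemma 6.1.** *Partition returns connected blocks of size at most $K$. The block of a vertex is determined by a view whose radius depends only on $\Delta,\delta,K,k$. If every subgraph of the input graph has a $(\delta/8,K)$-partition, the output is a $(\delta,K)$-partition.*

*Proof.* Suppose two sets chosen in the same round meet or are adjacent. Their union is connected and has at most $2K$ vertices, so $\alpha$ is injective on it. They have the same colours, and hence are equal. Thus the blocks are disjoint. The outcome of a round at a vertex depends only on the situation within distance $K$, and there are $I2^k$ rounds.

At the start of a pass, take a $(\delta/8,K)$-partition of the graph induced on $Y$. We may assume that its parts are connected. Call a part $X$ *good* if at most $\delta|X|/2$ edges join it to the rest of $Y$. The other parts contain at most $(2/\delta)\cdot2\cdot\delta|Y|/8=|Y|/2$ vertices. So there are at least $|Y|/2K$ good parts.

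A good part that is still intact in its round is removed, because its boundary in $Y$ can only have shrunk. Every good part therefore loses a vertex during the pass, and $|Y|$ shrinks by a factor of at most $1-\frac1{2K}$.

Let the input have $n$ vertices. The removed blocks account for at most $\delta n/2$ crossing edges. By the choice of $I$, so do the remaining vertices. ∎

The second primitive concerns a local invariant $\phi=AG\,\psi$ and a model with $S_0=S$. Call a patch *safe* if all added transitions lead to library states that satisfy $\phi$. Put
$$\mathrm{viol}(x)=\{s\in S:(M[x],s)\not\models\psi\}.$$
A patch is valid exactly when it is safe and $\mathrm{viol}(x)=\emptyset$. The next lemma shows that violations can be removed without setting off a long chain of further changes.

**Lemma 6.2 (Stabilize).** *There is $C=C(\phi,\Delta)$ such that every safe patch $x$ can be turned into a valid patch of cost at most*
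$$W(x)=|x|+C\,|\mathrm{viol}(x)|.$$
*The new choice at a state depends only on $M$ and $x$ within a distance bounded in terms of $\phi$.*

*Proof.* The *profile* of a state is the set of subformulas of $\psi$ that hold there. It is determined by the type. It is also determined by the label together with the set of profiles of the successors.

Let $m$ bound the number of profiles. Let $P_j$ be the set of profiles of states, in arbitrary KSs, from which no violation of $\psi$ is reachable in at most $j$ steps. These sets decrease, so $P_j=P_{j+1}$ for some $j\le m$.

Each profile in $P_j$ is then realized by a state whose successors all have profiles in $P_j$. Form a KS on the set $P_j$ by copying the labels and successor profiles of these states. By induction on subformulas, each of its states has itself as profile. Hence all of them satisfy $AG\,\psi$. It follows that every profile in $P_m\subseteq P_j$ belongs to a library state that satisfies $\phi$.

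Let $Y\subseteq S$ consist of the states that reach $\mathrm{viol}(x)$ in $M[x]$ in at most $m+1$ steps. Then $|Y|\le b_{m+1}|\mathrm{viol}(x)|$. If $(s,y)$ is a kept transition with $s\notin Y$ and $y\in Y$, the profile of $y$ lies in $P_m$. Redirect this transition to a fixed library state that has the same profile and satisfies $\phi$. Let every state of $Y$ imitate $u_*$.

By induction on subformulas, the profiles outside $Y$ do not change. The states of $Y$ now satisfy $\phi$. So the new patch is valid. The extra cost is at most $3\Delta+2+c$ for each state of $Y$, and we take $C=b_{m+1}(3\Delta+2+c)$. ∎

### 6.2. Properties of the algorithm

#### 6.2.1. Soundness, completeness and minimality

**Theorem 6.3.** *For every satisfiable $\mu$-calculus formula, BlockRepair returns a repair $M'$, and it is given by a rule. If every subgraph of the graph of $M$ has a $(\delta/8,K)$-partition, then*
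$$d(M,M')\le\mathrm{opt}(M,\phi)+4\delta|S|+c.$$

*Proof.* The patch is valid by Lemma 5.3. By Lemma 6.1, a view of bounded radius determines the coloured block of a state, and hence the choice made there. Distinct successors of a state have distinct colours, so the kept successors can be specified by colour. Under the hypothesis, at most $2\delta|S|$ transitions cross. Lemmas 5.3 and 5.2 give the bound. ∎

Together with Proposition 3.3, this proves $1\Rightarrow2$ in Theorem 5.5.

For $2\Rightarrow4$, take $k=b_\rho$, a $\rho$-separating $\alpha$, and $r$ at least as large as $\rho$ and the radius of the rule. Any $(M_2,\alpha_2)$ with the same abstract model is again $\rho$-separating. The rule's patch on $M_2$ costs $\theta|S_2|$, where $\theta$ depends only on the abstract model. Statement 2 gives
$$\mathrm{opt}(M_2,\phi)-c\le\theta|S_2|\le\mathrm{opt}(M_2,\phi)+\varepsilon|S_2|+c.$$

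The repair can also be carried out with the operations of [12].

**Proposition 6.4.** *Let $\beta(s)$ be the isomorphism class of the coloured block of $s$, with $s$ marked. BlockRepair is a concretization of ChangeLabel, RemoveMay, AddState and AddMust operations on the KMTS $\beta(M)$, whose size is bounded independently of $|S|$. The repaired KMTS satisfies $\phi$ in the 3-valued semantics.*

*Proof.* The new label and the added successors of $s$ depend only on $\beta(s)$. Whether $(s,y)$ is kept depends only on $\beta(s)$ and $\alpha(y)$, and $\beta(y)$ determines $\alpha(y)$. So all changes are uniform on abstract states and abstract transitions.

Extend $\beta$ by the identity on $U$. Its kernel is a bisimulation on $M'$. The repaired KMTS is the quotient, so its labels are definite and all its transitions are must-transitions. ∎

#### 6.2.2. Relative error for local invariants

BlockRepair cuts transitions even where nothing is wrong. For local invariants we work only near violations, and use the blocks to organize the search without cutting them apart.

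**Theorem 6.5.** *In Theorem 5.5, statement 1 implies statement 3. The rule leaves $M$ unchanged if $M\models\phi$.*

*Proof.* Let $h\ge1$ bound the nesting depth of $EX$ and $AX$ in $\psi$. Whether $s\in\mathrm{viol}(x)$ depends only on the choices of $x$ in the ball of radius $h$ around $s$.

Let $x^*$ be a cheapest valid patch and put $o=|x^*|$. Its support has at most $o$ states. Let $V$ be the set of states of $M$ that violate $\psi$. Each lies within distance $h$ of the support, so
$$|V|\le b_h\,o.$$
Let $Z_j$ be the set of states within distance $j$ of $V$. Fix an integer $J\ge2Cb_h/\varepsilon$.

*Step 1: a good patch exists near $V$.* One of the rings $Z_{2h(i+1)}\setminus Z_{2hi}$, $1\le i\le J$, contains at most $o/J$ support states. For this $i$, let $x'$ agree with $x^*$ on $Z_{2hi}$ and change nothing elsewhere.

Let $s\in\mathrm{viol}(x')$. Since $x^*$ is valid, the $h$-ball of $s$ contains a support state $z$ of $x^*$ outside $Z_{2hi}$. In particular $s\notin V$. The ball must therefore also contain a support state of $x'$, so $z$ lies in the ring. Hence $|\mathrm{viol}(x')|\le b_ho/J$ and
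$$W(x')\le(1+\varepsilon/2)\,o.$$

*Step 2: the search splits into blocks.* Put $Z=Z_{2hJ}$ and $Z^+=Z_{2h(J+1)}$. Choose $\delta>0$ with
$$2C\,b_h^2\,b_{2h}\,b_{2h(J+1)}\,\delta\le\varepsilon/2.$$
Take $K$ from amenability for $\delta/8$, put $\rho=2K$, and run Partition on the graph induced on $Z^+$. Let $Z^\circ$ consist of the states of $Z$ at distance more than $2h$ from all endpoints of crossing edges.

A path of length at most $2h$ between states of $Z^\circ$ stays in $Z^+$ and uses no crossing edge. So the states of $Z^\circ$ in any $h$-ball lie in a single block. Each summand of $W$ depends on one such ball. We can therefore minimize $W$, over safe patches with support in $Z^\circ$, separately in each block. Let $x''$ be the minimizer, with ties broken by colour.

*Step 3: the loss is small.* We have
$$|Z\setminus Z^\circ|\le2\delta\,|Z^+|\,b_{2h},\qquad|Z^+|\le b_{2h(J+1)}\,b_h\,o.$$
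Undoing the changes of $x'$ at one state raises $W$ by at most $Cb_h$. Comparing $x''$ with the restriction of $x'$ to $Z^\circ$ gives
$$W(x'')\le W(x')+Cb_h\,|Z\setminus Z^\circ|\le(1+\varepsilon)\,o.$$

Apply Lemma 6.2 to $x''$. Since $o\le\mathrm{opt}(M,\phi)$, the bound follows. Every step in the construction of the final patch depends on a view of bounded radius, so it is given by a rule. If $V=\emptyset$, nothing changes. ∎

#### 6.2.3. Conservative repair

In a conservative repair, an added transition can serve two purposes. It gives its source a successor of the required type, and it makes its target reachable. Sending all such transitions to the library could double their cost. We therefore match them across blocks.

**Theorem 6.6.** *Let $\mathcal D$ be amenable. Fix $q$, a satisfiable $\mu$-calculus formula $\phi$ and $\varepsilon>0$. For every $M\in\mathcal M(\mathcal D,q)$ with one initial state, a conservative repair at distance at most*
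$$\mathrm{opt}^{\mathrm{con}}(M,\phi)+\varepsilon|S|+O(1)$$
*can be obtained from an integer program whose only input is the number of blocks of each isomorphism class. The number of variables and constraints, and the additive constant, do not depend on $M$.*

*Proof.* Run Partition on $S\setminus\{s_0\}$ with $\delta=\varepsilon/8$ and $K$ from amenability. The number $\kappa$ of transitions not inside a block is at most $2\delta|S|+2\Delta+1$.

Call a set $T$ of types *feasible* if
$$\phi_T=\phi\wedge\bigwedge_{t\in T}EF\,EX\,\hat t$$
is satisfiable. A *plan* consists of a feasible $T$ and, for each block $B$:

- a patch of $M|B$ whose added transitions, called *exits*, lead to states $u_t$;
- a set of *entries* in $B$, whose types in the patched block lie in $T$, and from which all of $B$ is reachable by kept transitions.

Let $e_t$ count the exits to $u_t$, and $f_t$ the entries of type $t$. Let $g$ count the relabellings and deletions inside blocks. The *value* of the plan is $g+\sum_t\max(e_t,f_t)$.

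The *kind* of a block is its isomorphism class together with its patch and entries. The number $\nu$ of kinds is bounded. For each $T$, minimizing the value is an integer program in the numbers of blocks of each kind.

*Some plan has value at most $\mathrm{opt}^{\mathrm{con}}+\kappa$.* Let $M'$ be a minimal conservative repair. Call a transition of $M'$ *external* unless it is an old transition inside a block. There are at most $|R'\setminus R|+\kappa$ of these.

Consider an external transition $(s,y)$, where $y$ has type $t$ in $M'$. If $s$ lies in a block, replace the transition by the exit $(s,u_t)$. If $y$ lies in a block, make $y$ an entry. Types are preserved by Lemma 2.3.

The set $T$ of entry types is feasible, since $M'\models\phi_T$. On a path from $s_0$ to a state of a block, the last external transition ends in an entry of that block. So we have a plan. Both $e_t$ and $f_t$ are at most the number of external transitions with a target of type $t$, which gives the bound.

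*Every plan can be realized at almost its value.* Fix an integer $J\ge2/\varepsilon$. Delete the $\kappa$ transitions and patch the blocks. Distribute the blocks of each kind as evenly as possible over $J$ layers. Each layer has at least $e_t/J-\nu K$ exits to $u_t$, and at least $f_t/J-\nu K$ entries of type $t$.

For $i=J-1,\dots,1$ and each $t$, match as many exits to $u_t$ in layer $i$ as possible with entries of type $t$ in layer $i+1$. Redirect each matched exit to its entry. Lemma 2.3 applies with $Y$ consisting of $U$ and the layers after $i$, so types are preserved. The number of pairs of type $t$ is at least
$$(1-1/J)\min(e_t,f_t)-J\nu K.$$

Take a fixed finite model of $\phi_T$ whose root has no incoming transition, and identify its root with $s_0$. For each $t\in T$, this model has a reachable state with a successor of type $t$. Add transitions from that state to all unmatched entries of type $t$. By Lemma 2.3, with $Y$ consisting of $U$ and all blocks, $s_0$ satisfies $\phi$. By induction on the layers, all old states are reachable.

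Each matched pair costs one transition. Since $\sum_tf_t\le|S|$, the distance is at most the value plus $\kappa+|S|/J+O(1)$. Combining the two parts proves the theorem. ∎

### 6.3. Complexity issues

Given $K$ as a function of $\delta$, the rules of Theorems 6.3 and 6.5 can be computed without looking at $M$. For fixed parameters, colouring an explicit $M$ and applying a rule takes $O(|S|)$ time. If $M$ and $\alpha$ are given symbolically, with access to predecessors and successors, the repaired behaviour of a state is found by inspecting at most $b_r$ states. The constants are large, and we make no claim of practical efficiency.

In Theorem 6.5, one can first try all modifications with fewer than $c/\varepsilon$ changes. This removes the additive constant and gives ratio $1+2\varepsilon$ in polynomial time.

## 7. The Limits of Abstraction

### 7.1. Two models with the same abstraction

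A *signed graph* is a loopless multigraph whose edges are marked *even* or *odd*. An assignment $z$ of bits to its vertices *violates* an edge $uv$ if $z(u)+z(v)$ has the wrong parity.

**Definition 7.1.** A signed graph with $n\ge1$ vertices and $m$ edges is *$g$-hard* if:

1. $m\ge8n$;
2. every assignment violates at least $m/4$ edges;
3. every cycle of length at most $g$ has an even number of odd edges.

By condition 2, some cycle has an odd number of odd edges. Hence $n>g$.

Every graph with $m\ge8n$ has signs that satisfy condition 2. For random signs, a fixed assignment violates fewer than $m/4$ edges with probability at most $e^{-m/8}\le e^{-n}$, by Hoeffding's inequality. There are only $2^n$ assignments.

Given a signed graph $H$ and $\ell\ge1$, define a KS $M_H$ in which all states are initial. Each vertex of $H$ is a state with a self-loop. Each edge $uv$ has a *gadget* of $2\ell+1$ states: a gate state and two directed paths from it, one to $u$ and one to $v$, each with $\ell$ inner states. The gate is labelled $\mathit{gate}$, and also $\mathit{odd}$ if the edge is odd. The first inner state towards $u$ is labelled $\mathit{left}$. There are no other labels; in particular, $p$ is false everywhere. With $\oplus$ denoting exclusive or, put
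$$\phi_0=AG\Big(\mathit{gate}\to\big(\mathit{odd}\leftrightarrow\big(EX(\mathit{left}\wedge EF\,p)\oplus EX(\neg\mathit{left}\wedge EF\,p)\big)\big)\Big).$$
Let $\phi_\ell$ be the local invariant obtained by replacing $EF\,p$ with $(EX)^\ell p$. Both formulas are satisfiable.

Let $\tilde M_H$ have states $S\times\{0,1\}$, all initial, with the labels and transitions of $M_H$ on the first component. The extra bit flips on the last transition towards $v$ in each odd gadget, and is otherwise kept. Let $\pi$ be the projection to $S$.

**Lemma 7.2.** *Let $H$ be $g$-hard and $\phi\in\{\phi_0,\phi_\ell\}$. Then*
$$\mathrm{opt}(M_H,\phi)\ge m/4,\qquad\mathrm{opt}(\tilde M_H,\phi)\le m/8.$$
*If $g\ge2r+1$, then $\pi$ maps every ball of radius $r$ isomorphically onto a ball of radius $r$. Hence $A_r(\tilde M_H,\alpha\circ\pi)=A_r(M_H,\alpha)$ for every $\alpha$.*

*Proof.* Given a repair of $M_H$, let $z(v)$ be the truth value at $v$ of $EF\,p$ if $\phi=\phi_0$, and of $p$ if $\phi=\phi_\ell$. Suppose no state of a gadget has changed its label or its outgoing transitions. Then the formula at its gate says that $z$ does not violate its edge. So at least $m/4$ of the disjoint gadgets contain a change.

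In $\tilde M_H$, label the $n$ states $(v,1)$, $v\in V(H)$, with $p$. The two paths from a gate end in different bits exactly when its edge is odd. This is therefore a repair, at distance $n\le m/8$.

The graph of $M_H$ is a subdivision of $H$. By condition 3, every closed walk in it of length at most $2r+1$ flips the bit an even number of times. Closed walks of length at most $2r$ show that $\pi$ is injective on a ball of radius $r$. Those of length at most $2r+1$ show that every transition in the image ball lifts to this ball. Surjectivity follows by lifting walks. ∎

Since $|S|\le(2\ell+2)m$, the repair costs per state of the two models differ by at least
$$\frac{m}{4|S|}-\frac{m}{16|S|}\ge\eta:=\frac{3}{32(\ell+1)}.\tag{1}$$

### 7.2. Non-amenable data types

The next lemma is a variant of a theorem of Kun [18]. We include a proof of the form that we need.

**Lemma 7.3.** *If $\mathcal D$ is not amenable, there is $\ell$ with the following property. For every $g\ge1$, there are $G\in\mathcal D$ and a simple $g$-hard graph $H$ with $V(H)\subseteq V(G)$, whose edges join vertices at distance at most $\ell$ in $G$.*

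*Proof.* Let $D$ bound the degrees in $\mathcal D$. There is $\delta>0$ such that, for each $K$, some subgraph of a member has no $(\delta,K)$-partition. From this subgraph, repeatedly remove a nonempty set $X$ of at most $K$ vertices that has at most $\delta|X|$ edges to the remainder. The process must stop at a nonempty graph $F$. In $F$, every nonempty $X$ with $|X|\le K$ has more than $\delta|X|$ outgoing edges.

Let $\mathcal L$ be the Laplacian of $F$. For a real function $f$ supported on at most $K$ vertices, summing over the level sets of $f^2$ and applying Cauchy–Schwarz gives
$$\delta\|f\|^2\le\sum_{uv\in E(F)}|f(u)^2-f(v)^2|\le\langle f,\mathcal Lf\rangle^{1/2}\,(2D)^{1/2}\,\|f\|.$$
The matrix $P=\mathrm{Id}-\mathcal L/(2D)$ is symmetric, stochastic and positive semidefinite. By the inequality, its principal submatrices of order at most $K$ have norm at most $\lambda=1-\delta^2/(4D^2)$.

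Choose $\ell$ with $\lambda^\ell\le1/40$. This choice does not depend on $K$. Given $g$, let $K$ bound the size of balls of radius $\ell g$ in $\mathcal D$. A walk of length $j\le\ell g$ stays in such a ball, so $P^j(u,v)\le\lambda^j$ for all $u,v$.

Put $Q=P^\ell$ and $n=|V(F)|$. Join each pair of distinct vertices independently with probability $20\,Q(u,v)\le1/2$. The expected number of edges is
$$10\sum_u\big(1-Q(u,u)\big)\ge9.75\,n.$$
For $3\le i\le g$, the expected number of cycles of length $i$ is at most $20^i\,\mathrm{tr}(Q^i)\le2^{-i}n$. These bounds sum to at most $n/4$. Delete one edge from each such cycle. For some outcome, at least $8n$ edges remain, and there is no cycle of length at most $g$. Choose signs as explained after Definition 7.1. ∎

*End of the proof of Theorem 5.5.* Let $\mathcal D$ be non-amenable, and take $\ell$, $G$ and $H$ from Lemma 7.3. For each edge $uv$, give the gate and its path to $u$ the data value $u$. Lay the other path along a shortest path from $u$ to $v$ in $G$, repeating values as needed. Since $H$ is simple, the number of states with a given value is bounded in terms of $D$ and $\ell$. So $M_H$ and $\tilde M_H$ both lie in $\mathcal M(\mathcal D,q)$, for a $q$ independent of $g$.

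Suppose statement 4 holds for $q$, $\phi_0$ and $\varepsilon=\eta/3$, with constants $r$ and $c'$. Take $g\ge2r+1$. The conclusive abstract model of $M_H$ is also an abstract model of $\tilde M_H$. By (1),
$$\eta\le2\eta/3+2c'/|S|.$$
This is false for large $g$, because $|S|>g$.

Suppose statement 3 holds for $q$, $\phi_\ell$ and $\varepsilon=1$. Take $k=b_\rho$, let $r\ge\rho$ bound the radius of the rule, and take $g\ge2r+1$. If $\alpha$ is $\rho$-separating on $M_H$, then so is $\alpha\circ\pi$ on $\tilde M_H$. The rule's patch costs at least $m/4-c$ on $M_H$, and twice as much on $\tilde M_H$. Hence
$$m/2-2c\le2\cdot m/8+c,$$
which is again false for large $g$. ∎

### 7.3. Why views and additive error are needed

Let $\mathcal C$ be the data type of one counter, that is, the family of paths.

**Proposition 7.4.** *There are $q$, $\eta>0$ and arbitrarily large $M,\tilde M\in\mathcal M(\mathcal C,q)$ whose repair costs per state for $\phi_0$ differ by at least $\eta$, such that every KMTS abstraction of $M$ is also one of $\tilde M$, with the same fraction of states in each colour.*

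*Proof.* The complete graph on 17 vertices has $8\cdot17$ edges, so it has signs that make it $2$-hard. Let $H$ consist of one copy for each counter value, and take $M_H$ and $\tilde M_H$ with $\ell=1$. The gap is (1). The map $\pi$ is a two-to-one bisimulation onto $M_H$, so $(\alpha\circ\pi)(\tilde M_H)=\alpha(M_H)$ for every $\alpha$. ∎

**Proposition 7.5.** *Consider a rule that repairs $EF\,p$ on all models in $\mathcal M(\mathcal C,2)$, under all $\rho$-separating functions with $k\ge b_\rho$ colours. It makes $\Omega(|S|)$ changes on arbitrarily large models that already satisfy $EF\,p$.*

*Proof.* Let $r\ge\rho$ bound the radius of the rule. Let $M$ be a directed path of $n$ initial states, whose last state has a self-loop and is the only one labelled $p$. Colour it by a $\rho$-separating function.

Among the first $n-1$ states, take $\Omega(n)$ disjoint stretches. Each consists of $k^{2r+2}+1$ consecutive windows of $2r+2$ states, so it contains two equally coloured windows. Exchange the targets of the middle transitions of these two windows. This splits off a cycle of length at least $2r+2$ and changes no $r$-view.

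The resulting model lies in $\mathcal M(\mathcal C,2)$, since each cycle can be folded onto a path. Each of its $\Omega(n)$ cycles needs a change. The rule's patch has the same cost on this model and on $M$. ∎

## 8. Applications

### 8.1. Counters, stacks, queues and tapes

A *deque* of capacity $N$ stores a word of length at most $N$ over a fixed finite alphabet $\Gamma$. An operation adds or removes a letter at either end. Counters, stacks and queues are special cases, and a tape is a pair of stacks.

**Theorem 8.1.** *The data type of $j$ deques with arbitrary capacities, where a step applies at most one operation to each deque, is amenable.*

*Proof.* Fix an integer $a\ge1$. From a word $w$, form the $a^2$ words obtained by deleting between $0$ and $a-1$ letters at each end. Use the empty word when nothing is left. Number repeated words to obtain a set $A_w$ of size $a^2$. If $w$ and $w'$ are adjacent, then $|A_w\cap A_{w'}|\ge a(a-1)$ and $|A_w\cup A_{w'}|\le a(a+1)$.

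Order all numbered words uniformly at random, as in min-wise hashing [9]. Put two words in the same block if their sets have the same first element. Adjacent words are separated with probability at most $2/(a+1)$. The words of a block extend one common word by fewer than $a$ letters at each end. So a block has at most $(\sum_{i<a}|\Gamma|^i)^2$ elements.

For $j$ deques, take the product of these partitions. Each edge crosses with probability at most $2j/(a+1)$. Choose $a$ large and take expectations in any given subgraph. ∎

**Corollary 8.2.** *Fix the number of deques, their alphabet, the number of control locations, a satisfiable $\mu$-calculus formula $\phi$ and a rational $\varepsilon>0$. One can compute $\rho$ and, for each number of colours, a single rule that repairs every such program, at every capacity and under every $\rho$-separating function, within $\varepsilon|S|+c(\phi)$ of the minimum. For local invariants and $S_0=S$, one can achieve $(1+\varepsilon)\,\mathrm{opt}+c(\phi)$.*

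For counters, stacks and tapes, the abstraction function can be fixed in advance. Record the control location and, for each stack, its height modulo $\rho+1$ and its top $\rho$ letters. Two states at distance at most $\rho$ that agree on these data are equal.

In contrast, whether a two-counter program avoids an error location at all capacities is undecidable, by reduction from the halting problem. The rule does not have to decide whether the original program is correct.

*Example.* For the producer and consumer, with the property required at all states, one table repairs $AG(\mathit{sent}\to AF\,\mathit{received})$ within $\varepsilon|S|+O(1)$ of the minimum for every buffer size. Another repairs $AG\,EX\,\mathit{idle}$ with at most $(1+\varepsilon)\,\mathrm{opt}+O(1)$ changes.

### 8.2. Registers with modular addition

The models of Section 7.2 use irregular guards. For a familiar data type, fixed programs suffice. Consider four registers modulo an odd prime $N$, where an operation adds one register to another or subtracts it.

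**Theorem 8.3.** *This data type is not amenable. Statements 3 and 4 of Theorem 5.5 are refuted by the models of two fixed programs that never test their registers.*

*Proof.* Let $X_N$ be the Cayley graph of $SL_2(\mathbb Z/N)$ for $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ and their inverses. These graphs are expanders [7], and their girth tends to infinity [19]. They are not bipartite, since the generators have odd order. Non-bipartite Cayley expanders of fixed degree have spectrum bounded away from $-1$ [5, Theorem 1.4]. So there is $0<\lambda<1$ such that all eigenvalues of the normalized adjacency matrix $P$ of $X_N$ are at least $-\lambda$.

Fix an odd $j\ge3$ with $\lambda^j\le1/2$. Let $H$ have an odd edge from $v$ to $vw$ for each group element $v$ and each of the $4^j$ words $w$ of length $j$. Then $m=4^jn\ge8n$. An assignment, written as a $\pm1$ vector $z$, violates the fraction
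$$\tfrac12\big(1+\langle z,P^jz\rangle/n\big)\ge\tfrac14$$
of the edges. An odd cycle of length at most $g$ in $H$, including a loop, gives an odd closed walk of length at most $gj$ in $X_N$. Hence $H$ is $g$-hard for large $N$.

Multiplication by a generator takes four register operations. With $\ell=4j$, a control location records a word $w$ and a position in its gadget, or that the state is a vertex of $H$. For $\tilde M_H$ it also records the extra bit. The two models consist of the states reachable from gates whose registers have determinant one. The argument of Section 7.2 applies to them. ∎

## 9. Related Work

The closest work is [12], from which we take the problem, the distance and the basic operations. Its soundness theorem is stated for all of CTL, but the algorithm as printed can fail on nested formulas. Let $s$ satisfy $\neg p$, and let its only successor satisfy $p$ and have only a self-loop. Under the identity abstraction, the routine for $EX(\neg p\wedge AX\,p)$ observes that $s$ satisfies the inner formula. It adds a self-loop at $s$ and returns, although the loop falsifies that formula. Lemma 2.3 avoids this by directing added transitions into a part of the model that they cannot affect.

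Repair of concrete KSs has been studied through abduction [10], model update [24], SAT solving [3] and protections [11]. Attie and Cocke [2] use symmetry reduction for repair by deletion. Jacobs, Sakr and Völp [17] repair parameterized systems by restricting process templates. Dams and Namjoshi [13] study which abstractions are complete for branching-time *verification*. To our knowledge, no earlier work bounds the excess cost of an abstract repair for full CTL, or characterizes the data types for which this is possible.

Our graph-theoretic tools come from property testing and coarse geometry. Newman and Sohler [20] show that neighbourhood statistics determine a bounded-degree hyperfinite graph of given size up to few edits. Their general testers depend non-uniformly on the property and the size, and they output no repair. Elek [15] uses Property A and separating colourings for approximate local certification. Romero, Wrochna and Živný [22] relate hyperfiniteness to approximation schemes for Max-CSPs. Lemma 6.1 adapts [16]. Lemma 7.3 is a version of Kun's finite form [18] of the Gaboriau–Lyons theorem.

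Other ingredients are classical. Indistinguishability of covers goes back to Angluin [1], and parity constraints give lower bounds in property testing [6]. The choice of a cheap ring is Baker's shifting argument [4]. The decreasing sets of profiles follow Pratt's elimination method [21].

What this paper adds is the decomposition of temporal repair into independent local repairs, the relative and conservative guarantees, and the resulting dichotomy.

## 10. Conclusions

For data types of bounded degree, abstractions built from bounded neighbourhoods give complete and near-minimal repair for the $\mu$-calculus exactly when the data type is amenable. The error is additive in general, which is unavoidable for these abstractions. It is relative for local invariants required at all states.

These guarantees concern the structural distance $d$ only. They allow every transition to be edited, and a repair that is close in $d$ may divert many executions into the library. Three questions remain open: how to handle transitions that may not be changed, such as faults; whether a similar dichotomy holds for behavioural distances; and what replaces amenability when resets or unboundedly many named processes make the degree unbounded.

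## References

1. D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.
2. P. Attie and W. Cocke. Model repair via symmetry. arXiv:2204.11376.
3. P. Attie and J. Saklawi. Model and program repair via SAT solving. arXiv:0710.3332.
4. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.
5. A. Biswas. On a Cheeger type inequality in Cayley graphs of finite groups. arXiv:1803.03969.
6. A. Bogdanov, K. Obata and L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*, 2002.
7. J. Bourgain and A. Gamburd. Uniform expansion bounds for Cayley graphs of $SL_2(\mathbb F_p)$. *Ann. of Math.* 167, 2008.
8. J. Bradfield and I. Walukiewicz. The mu-calculus and model checking. In *Handbook of Model Checking*. Springer, 2018.
9. A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
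10. F. Buccafurri, T. Eiter, G. Gottlob and N. Leone. Enhancing model checking in verification by AI techniques. *Artif. Intell.* 112, 1999.
11. M. Carrillo and D. A. Rosenblueth. CTL update of Kripke models through protections. *Artif. Intell.* 211, 2014.
12. G. Chatzieleftheriou, B. Bonakdarpour, P. Katsaros and S. A. Smolka. Abstract model repair. *Log. Methods Comput. Sci.* 11(3:11), 2015.
13. D. Dams and K. S. Namjoshi. The existence of finite abstractions for branching time model checking. *LICS*, 2004.
14. G. Elek. Uniform local amenability implies Property A. *Proc. Amer. Math. Soc.* 149, 2021.
15. G. Elek. Planarity can be verified by an approximate proof labeling scheme in constant-time. arXiv:2006.11869.
16. A. Hassidim, J. A. Kelner, H. N. Nguyen and K. Onak. Local graph partitions for approximation and testing. *FOCS*, 2009.
17. S. Jacobs, M. Sakr and M. Völp. Automatic repair and deadlock detection for parameterized systems. arXiv:2111.03322.
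18. G. Kun. Expanders have a spanning Lipschitz subgraph with large girth. arXiv:1303.4982.
19. G. A. Margulis. Explicit constructions of graphs without short cycles and low density codes. *Combinatorica* 2, 1982.
20. I. Newman and C. Sohler. Every property of hyperfinite graphs is testable. *SIAM J. Comput.* 42, 2013.
21. V. R. Pratt. Models of program logics. *FOCS*, 1979.
22. M. Romero, M. Wrochna and S. Živný. Treewidth-pliability and PTAS for Max-CSPs. *SODA*, 2021.
23. R. S. Streett and E. A. Emerson. An automata theoretic decision procedure for the propositional mu-calculus. *Inf. Comput.* 81, 1989.
24. Y. Zhang and Y. Ding. CTL model update for system modifications. *J. Artif. Intell. Res.* 31, 2008.
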